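# Distributed Mirror Descent with Integral Feedback: A Barrier Can Make Every Trajectory Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed mirror descent with integral feedback is known to solve strongly convex problems whose minimizer is interior to the domain of a strongly convex generating function. We show that this guarantee can fail completely at a boundary minimizer. For every connected undirected network with at least two agents, we construct a smooth, strongly convex barrier on a planar cone such that every trajectory is unbounded. The local costs are well-conditioned quadratics with a common minimizer, and the agents converge to it if the integral term is removed. The same barrier makes the Euler discretization diverge for all sufficiently small constant step-sizes. The continuous-time dynamics do converge if the generating function is finite at the minimizer. A second example, with two agents and one initial condition, shows that arbitrarily slow blow-up cannot replace this finiteness.

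## I. Introduction

Mirror descent (MD) [1] adapts gradient descent to the geometry of a problem through a generating function $\phi$. The domain of $\phi$ can also encode constraints. A common choice is a *barrier*, which tends to infinity at the boundary of the feasible set [2], [3]. If the solution lies on that boundary, its Bregman divergence from every starting point is infinite. Centralized MD tolerates this, and its objective values still converge [3], [4].

Sun and Shahrampour [5] decentralized MD with a consensus term and an integral feedback. They proved convergence for a strongly convex global objective and a strongly convex $\phi$. Their Lyapunov function is centered at $\nabla\phi(x^\star)$, so the argument covers interior minimizers. Since their experiment uses a generating function with restricted domain, it is natural to ask how far the theorem extends to the boundary.

In this work, we answer that question. A routine change to the Lyapunov function gives convergence whenever $\phi(x^\star)<\infty$ (Proposition 1). Our main results show what can happen otherwise.

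- On every connected network with at least two agents, there are planar quadratic costs and a barrier for which the primal trajectory is unbounded from **every** initial point (Theorem 6). The same holds for the Euler scheme with any small constant step-size (Theorem 8).
- For two agents and a specific initial point, continuous-time divergence occurs with barriers that blow up **as slowly as prescribed** (Theorem 7).

These barriers are built for the purpose. We make no claim about the standard logarithmic barrier.

### A. Related Literature

**I) Integral Feedback in Distributed MD:** Integral feedback was first analyzed in Euclidean geometry, see e.g. [6]. For the mirror dynamics of [5], exponential rates are given in [7], [8] under further regularity at an interior minimizer. A variant that mixes dual variables is analyzed in [9] for $\phi$ with Lipschitz gradient. The closest work allowing boundary solutions is that of Yu and Açıkmeşe [10]. They discretize the same type of dynamics and prove an $O(1/k)$ bound for averaged iterates, assuming that $\phi$ is finite on the closed feasible set. We borrow their form of the discrete energy in Section IV.

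**II) MD with Barriers:** De Marchi, Malitsky and Taylor [4] establish a tight $O(\log k/k)$ last-iterate rate for centralized mirror methods with logarithmic barriers. Theorem 7 shows that logarithmic growth of the barrier, by itself, gives no last-iterate guarantee under integral feedback.

**III) Counterexamples for MD:** Bolte and Pauwels [11] designed a generating function on a square for which MD iterates fail to converge on a linear objective. We share their idea of tailoring $\phi$ to the dynamics. Their iterates are bounded, and their problem has many minimizers. Here the minimizer is unique and the objective values are unbounded. Our construction also uses two classical effects from mechanics, adiabatic invariance and parametric excitation [12].

### B. Paper Organization

Section II fixes the setting. Section III treats the continuous-time dynamics, Section IV treats their discretization, and Section V lists open questions.

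## II. Problem Formulation

### A. Notation

Bold letters stack the vectors of all agents, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$. We write $\mathbb 1$ for the all-ones vector in $\mathbb R^n$ and $\Pi$ for the orthogonal projection onto $\mathbb 1^\perp$. The mean of $s\in\mathbb R^n$ is $\bar s$. Convergence in $C^\infty_{\rm loc}$ means locally uniform convergence of all derivatives.

### B. Network Setting

**Assumption 1.** The graph is undirected and connected, with $n\ge2$ nodes.

Its Laplacian $\mathcal L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ on $\mathbb 1^\perp$. Put $\mathbf L=\mathcal L\otimes I_d$ and $\|\mathbf y\|_\dagger^2=\mathbf y^\top\mathbf L^\dagger\mathbf y$, where $\dagger$ denotes the pseudoinverse. This is a norm on vectors whose blocks sum to zero. We use the same symbol on $\mathbb R^n$ with $\mathcal L^\dagger$.

### C. Costs and Generating Function

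**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $F=\sum_if_i$ is strongly convex.

**Assumption 3.** The function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex.

Let $\mathcal X$ be the closure of the domain of $\phi$, and let $x^\star$ minimize $F$ on $\mathcal X$. We call the conjugate $\psi=\phi^\star$ the *potential*. Its gradient is $\mu^{-1}$-Lipschitz and takes values in $\mathcal X$.

In this paper, a *barrier* satisfies Assumption 3 with $\mu=1$, is $C^\infty$ on the interior of $\mathcal X$, and equals $+\infty$ elsewhere. Being closed, it tends to infinity at every boundary point.

### D. Distributed Mirror Descent with Integral Feedback

With $\nabla f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$, the algorithm of [5] is

$$
\dot{\mathbf z}=-\nabla f(\mathbf x)-\mathbf L\mathbf x-\mathbf y,\qquad \dot{\mathbf y}=\mathbf L\mathbf x,\qquad x_i=\nabla\psi(z_i),\tag{1}
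$$

where $\mathbf z(0)$ is arbitrary and $\mathbf y(0)=0$. Thus $\sum_iy_i=0$ at all times.

Our examples have $d=2$. We write $x_i=(a_i,b_i)$, $z_i=(s_i,u_i)$ and $y_i=(p_i,q_i)$, and we use the cone

$$\mathcal K=\{(a,b):a\ge|b|\}.$$

This is the nonnegative quadrant rotated by $45^\circ$.

## III. Main Results

We first record the positive result. We then introduce a family of barriers and use it to prove the two divergence theorems.

### A. Convergence for Finite Generating Functions

**Proposition 1.** Under Assumptions 1–3, if $\phi(x^\star)<\infty$, then every solution of (1) satisfies $x_i(t)\to x^\star$ for all $i$.

*Proof.* We follow [5], with a Fenchel–Young gap in place of the Bregman divergence. Let $\mathbf x^\star=\mathbb 1\otimes x^\star$, let $y_i^\star=\frac1n\nabla F(x^\star)-\nabla f_i(x^\star)$, and define

$$V=\sum_i\big[\psi(z_i)+\phi(x^\star)-\langle x^\star,z_i\rangle\big]+\tfrac12\|\mathbf y-\mathbf y^\star\|_\dagger^2 .$$

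The sum is at least $\frac\mu2\|\mathbf x-\mathbf x^\star\|^2$. Since $\langle\nabla F(x^\star),x_i-x^\star\rangle\ge0$,

$$-\dot V\ge W(\mathbf x):=\langle\mathbf x-\mathbf x^\star,\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)\rangle+\mathbf x^\top\mathbf L\mathbf x\ge0 .$$

Hence $\mathbf x$, $\mathbf y$ and $\dot{\mathbf z}$ are bounded, and $\mathbf x$ is Lipschitz in time. So $W(\mathbf x(t))$ is integrable and uniformly continuous, and it tends to zero. The continuous function $W$ vanishes only at $\mathbf x^\star$. ∎

### B. A Family of Barriers

Fix three $C^\infty$ functions on $\mathbb R$.

- $h$ vanishes on $(-\infty,0]$, satisfies $0\le h''\le\frac14$, and has $h''=\frac14$ on $[1,\infty)$.
- $G$ is convex, with $G(0)=0$, $G'(0)=1$ and $G''=\frac1{4n}$ on $[-3n,1]$. Also, $G''$ has compact support, and $G$ equals a constant $-g<0$ near $-\infty$.
- $\chi\ge0$ is even and compactly supported, with $\chi(U)=U^2/2$ for $|U|\le3$.

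We call a smooth convex function with $\sup\|\nabla^2\psi\|<1$ *admissible* if

$$\psi(s,u)=h(s+u)+h(s-u)+m(s)+\ell(s,u),$$

where $m$ is smooth, convex and constant near $-\infty$, and $\ell\ge0$ is compactly supported and even in $u$. The simplest example is $\psi_0=h(s+u)+h(s-u)$. We think of its two terms as *walls*, and say that an agent is *in contact* when $s_i+|u_i|\ge0$.

For admissible $\psi$, put $\omega=\psi-m(-\infty)$. Then $\omega=\psi_0$ for all sufficiently negative $s$. By convexity, $\partial_s\omega\pm\partial_u\omega$ is nondecreasing in the direction $(1,\pm1)$, and it vanishes far back along each such line. Therefore

$$\partial_s\omega\ge|\partial_u\omega|,\qquad\text{and consequently}\qquad\omega\ge0.\tag{2}$$

Since $m'\ge0$ and $h'(r)\ge(r-1)/4$, we also have

$$s+|u|\le1+4\big(\partial_s\psi(s,u)+\sup|\partial_s\ell|\big).\tag{3}$$

Thus a bounded primal trajectory cannot penetrate far into a wall.

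A *profile* is a smooth function $e\ge0$ with support in $(-2,1)$. Given a profile and numbers $B,T\ge1$, set

$$D(s,u)=B\,G(s/T)+\ell_T(s,u),\qquad\ell_T(s,u)=e(s/T)\,\chi(u/T).$$

We call $D$ a *block* if its Hessian on the strip $|u|\le3T$ is positive semidefinite, and is positive definite there when $e(s/T)>0$.

**Lemma 2.** For every admissible $\psi$ and every profile $e$, there are $B_0,T_0\ge1$ such that $D$ is a block and $\psi+D$ is admissible whenever $B_0\le B\le T$ and $T\ge T_0$.

*Proof.* We have $\sup\|\nabla^2D\|=O(1/T)$, so the Hessian bound persists. Convexity needs checking only for $s/T\in(-2,1)$. Put $U=u/T$. If $|U|\le3$, then

$$T^2\nabla^2D=\begin{pmatrix}\frac B{4n}+\frac12e''U^2&e'U\\ e'U&e\end{pmatrix}.$$

Nonnegativity of $e$ and Taylor's formula give $(e')^2\le2e\sup|e''|$. So $D$ is a block when $B_0$ is large.

If $|U|>3$ and $T$ is large, the term $\ell$ of $\psi$ vanishes and $s+|u|\ge1$. The Hessian of $h(s+|u|)+BG(s/T)$ is then at least $cBT^{-2}I$, where $c>0$ depends only on $n$. For large $B_0$, this dominates $\nabla^2\ell_T=O(T^{-2})$. The remaining terms are convex. ∎

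**Lemma 3.** Let $D_j$ be blocks with parameters $e_j,B_j,T_j$. Assume that $\sum_jB_j/T_j<\infty$ and that infinitely many $e_j$ are positive on $[-\frac12,\frac12]$. Suppose that $\psi=\psi_0+\sum_{j\ge1}D_j$ converges in $C^\infty_{\rm loc}$ with admissible partial sums. Then $\phi=\psi^\star$ is a barrier for $\mathcal K$, and for every integer $J\ge0$,

$$0\le\phi(a,b)\le a+2a^2+g\sum_{j\le J}B_j\qquad\text{if}\quad a-|b|\ge\sum_{j>J}\frac{B_j}{T_j}.\tag{4}$$

*Proof.* Since $\psi$ is convex with $\nabla^2\psi\preceq I$, its conjugate is closed and 1-strongly convex. Also $\phi\ge-\psi(0)=0$.

Let $\rho=a-|b|$ satisfy the condition in (4). From $G(r)\ge\max(r,-g)$ we get

$$\psi(s,u)\ge h(s+|u|)+\rho\min(s,0)-g\sum_{j\le J}B_j .$$

Moreover, $as+bu-\rho\min(s,0)\le a(s+|u|)_+$ and $h(r)\ge(r-1)_+^2/8$. Maximizing over $r=s+|u|$ proves (4). In particular, $\phi$ is finite in the interior of $\mathcal K$.

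The function $s\mapsto D_j(s,s)$ is convex on $s\le0$, vanishes at $0$, and equals $-gB_j\le-g$ near $-\infty$. It is therefore nonpositive there, and $\psi(s,s)\to-\infty$ as $s\to-\infty$. Since $\phi(a,\pm a)\ge-\psi(s,\mp s)=-\psi(s,s)$, the function $\phi$ is infinite on the boundary of $\mathcal K$. By convexity, its domain is exactly the interior.

Finally, $T_j\to\infty$. At any given point, all late blocks have positive semidefinite Hessians, and some have positive definite ones. The partial sums are convex, so $\nabla^2\psi\succ0$. Thus $\nabla\psi$ is a diffeomorphism onto the interior of $\mathcal K$, and $\phi$ is $C^\infty$ there. ∎

### C. Divergence from Every Initial Point

Fix any nonzero $\kappa\in\mathbb R^n$ with $\sum_i\kappa_i=0$ and $|\kappa_i|\le\frac12$. Consider

$$f_i(a,b)=\tfrac12(a^2+b^2)+\kappa_iab .\tag{5}$$

Each cost has condition number at most $3$ and is minimized at the origin, and $F(x)=\frac n2\|x\|^2$. Write $\nabla f(\mathbf x)=\mathbf A\mathbf x$ and $\mathbf H=\mathbf A+\mathbf L\succeq\frac12I$.

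Informally, integral feedback gives the dual variables inertia. The coordinates $s_i$ drift together toward $-\infty$ and act as a clock. A block then acts on the $u_i$ as a spring whose stiffness we can schedule. We relax the spring gradually, which erases the initial condition and leaves a displacement caused by $\kappa$. We then stiffen it briefly, which throws an agent into a wall. The next lemma provides the schedule.

**Lemma 4.** Let $\beta$ be a smooth positive function, let $\tau_1<\tau'$, and let $C_0,Q>0$. There exist $\tau_2\in(\tau_1,\tau')$ and a smooth function $\theta\ge0$ with the following properties. It equals a constant $\theta_0>0$ on a neighborhood of $(-\infty,\tau_1]$ and vanishes on $[\tau_2,\infty)$. Every solution $U\perp\mathbb 1$ of

$$U''=-\theta(\tau)\mathcal LU+\beta(\tau)\kappa\tag{6}$$

with $\theta_0\|U(\tau_1)\|^2+\|U'(\tau_1)\|^2\le C_0$ satisfies $\|U\|\le\frac13$ on $[\tau_1,\tau_2]$ and $\|U'(\tau_2)\|_\infty\ge Q$.

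*Proof.* Put $r=\tau-\tau_1+\delta$. First take $\theta=1/(\lambda_2r^2)$ for $\delta\le r\le r_0\le1$, so that $\theta_0=1/(\lambda_2\delta^2)$. The constants $C$ below are independent of $\delta$ and $r_0$.

In an eigendirection of $\mathcal L$ with eigenvalue $\lambda\ge\lambda_2$, the homogeneous solutions are spanned by $\sqrt r\cos(\nu\log r)$ and $\sqrt r\sin(\nu\log r)$, where $\nu^2=\lambda/\lambda_2-\frac14\ge\frac34$. Hence every homogeneous solution $Y\perp\mathbb 1$ obeys

$$\|Y(r)\|\le C\sqrt{r/r'}\,\big(\|Y(r')\|+r'\|Y'(r')\|\big),\qquad r\ge r'.$$

The function $U^\circ=\beta(\tau_1)r^2(2I+\mathcal L/\lambda_2)^{-1}\kappa$ solves (6) with $\beta$ frozen at $\tau_1$. The difference $U-U^\circ$ has forcing of norm at most $Cr$. At $r=\delta$, its value and derivative have norms at most $C\delta$ and $C$. Variation of constants gives

$$\|U-U^\circ\|\le C\big(\sqrt{\delta r}+r^3\big).$$

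Choose $r_0<\tau'-\tau_1$ small, and then $\delta$ much smaller. Since $\kappa\ne0$, all allowed solutions satisfy $\|U\|\le\frac14$ on $[\delta,r_0]$. At $r=r_0$, the norm $\|U\|$ has a uniform positive lower bound and $\|U'\|$ is uniformly bounded.

Next let $\theta\ge0$ have integral $K$ over an interval of length $\varepsilon$ following $r_0$, and let $\tau_2$ be the end of that interval. For fixed $K$, Grönwall's inequality bounds $(U,U')$ there independently of $\varepsilon$. So $U$ changes by $O(\varepsilon)$, and $U'$ changes by $-K\mathcal LU|_{r=r_0}+O(\varepsilon)$.

Because $\|\mathcal LU\|\ge\lambda_2\|U\|$, a large $K$ and then a small $\varepsilon$ give both conclusions with a uniform margin. Solutions depend continuously on $\theta\in L^1$, uniformly over bounded initial data. We may therefore replace $\theta$ by a smooth function of the required form. ∎

**Lemma 5.** Consider the costs (5) under Assumption 1. Let $\psi$ be admissible, $0<\alpha\le1$ and $M\ge1$. There is a profile $e$, positive on $[-1,\frac12]$, such that the following holds for all large $T$. For the potential

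$$\psi_T=\psi+D+\tfrac\alpha2s,\qquad B=\alpha T/2,$$

every solution of (1) with $\|\mathbf z(0)\|\le M$ has $\|\mathbf x(t)\|>M$ at some time.

*Proof.* Set

$$\gamma=\frac\alpha{8n},\qquad\sigma(\tau)=-8n\big(1-\exp(-\gamma\tau)\big),\qquad\beta(\tau)=\gamma\alpha\exp(-\gamma\tau).$$

Then $\sigma'=-(\alpha+\gamma\sigma)=-\beta/\gamma$. Define $\tau_1<\tau_3$ by $\sigma(\tau_1)=-1$ and $\sigma(\tau_3)=-\frac32$.

Take $\theta$ and $\tau_2$ from Lemma 4, with $\tau'=(\tau_1+\tau_3)/2$ and with $C_0,Q$ specified below. Choose a profile with $e(\sigma(\tau))=\theta(\tau)$ for $\tau\ge0$ and $e=\theta_0$ on $[0,\frac12]$.

In this proof, **constants $C$ are independent of $e$ and $T$, whereas constants in $O(\cdot)$ may depend on $e$.** All estimates hold once $T$ exceeds a threshold depending on $e$, uniformly in the initial point.

Suppose that $\|\mathbf x(t)\|\le M$ for all $t$. We have $\nabla\ell_T=O(1/T)$, so (3) applied to $\psi+D$ gives

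$$s_i+|u_i|\le C\qquad\text{for all }i\text{ and }t\ge0.\tag{7}$$

We will contradict (7).

*Step 1: The agents share a clock.* Work on $[0,\tau_3T]$, stopping earlier if $\bar s$ reaches $-2T$. By (7), every $s_i$ lies in $[-3nT,T]$. In that range, up to a constant,

$$\psi_T=\omega+\ell_T+\alpha s+\frac{\gamma s^2}{2T}.$$

Define $\hat a=\alpha+\gamma\bar s/T>0$ and $v=q+\hat a\kappa$. Put $\hat x_i=(\hat a,0)$, $\tilde x_i=x_i-\hat x_i$ and $\tilde y_i=(p_i,v_i)$. Let

$$P=\sum_i\big[\omega(z_i)+\ell_T(z_i)\big]+\frac\gamma{2T}\|\Pi s\|^2,\qquad E=P+\tfrac12\|\tilde{\mathbf y}\|_\dagger^2 .$$

Then $\nabla_{\mathbf z}P=\tilde{\mathbf x}$, and (1) becomes

$$\dot{\mathbf z}=-\mathbf H\tilde{\mathbf x}-\tilde{\mathbf y}-\hat{\mathbf x},\qquad\dot{\tilde{\mathbf y}}=\mathbf L\tilde{\mathbf x}+\dot{\hat a}\,\mathrm{col}\{(0,\kappa_i)\}.\tag{8}$$

Since $\sum_iy_i=0$, we have $|\dot{\bar s}|\le C$ and $|\dot{\hat a}|\le C/T$. By (2), $\langle\tilde{\mathbf x},\hat{\mathbf x}\rangle\ge\hat a\sum_i\partial_s\ell_T(z_i)$. The terms $\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle$ cancel in $\dot E$, which leaves

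$$\dot E\le-\tfrac12\|\tilde{\mathbf x}\|^2-\hat a\sum_i\partial_s\ell_T(z_i)+\frac CT(1+E).\tag{9}$$

Also $E(0)\le C$. Grönwall's inequality yields $E=O(1)$ and $\int\|\tilde{\mathbf x}\|^2dt=O(1)$. Hence $\|\Pi s\|$ and $\int\|\tilde{\mathbf x}\|\,dt$ are both $O(\sqrt T)$.

Averaging (8) over the agents gives $\dot{\bar s}=-\hat a+O(\|\tilde{\mathbf x}\|)$ and $\dot{\bar u}=O(\|\tilde{\mathbf x}\|)$. Therefore

$$s_i(\tau T)/T=\sigma(\tau)+O(T^{-1/2}),\qquad\bar u/T=O(T^{-1/2}).\tag{10}$$

In particular, the early stop does not occur.

The profile is constant near $[-1,0]$, so the middle term of (9) vanishes on $[0,\tau_1T]$. Thus $E(\tau_1T)\le C$. At that time, $\theta_0\|u/T\|^2+\|v\|^2\le C_0$ for a constant $C_0$ independent of $e$. This is the value used in Lemma 4.

*Step 2: An agent reaches a wall at high speed.* Let $\tau_*T$ be the first contact time in $[\tau_1T,\tau_3T]$, with $\tau_*=\tau_3$ if there is none. For $\tau_1T\le t<\tau_*T$, we have $\nabla\omega(z_i)=0$ and $|u_i|\le2T$. So $b_i=e(s_i/T)u_i/T^2$ and $\tilde{\mathbf x}=O(T^{-1/2})$. By (8) and (10), with $\tau=t/T$,

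$$\frac d{d\tau}\frac uT=-v+O(T^{-1/2}),\qquad\frac{dv}{d\tau}=\theta\mathcal L\frac uT-\beta\kappa+O(T^{-1/2}).$$

Let $U$ solve (6) with $(U,U')=(\Pi u/T,-v)$ at $\tau_1$. Then $(u/T,-v)=(U,U')+O(T^{-1/2})$ on $[\tau_1,\tau_*]$. Lemma 4 and (10) imply $\tau_*>\tau_2$.

Require $Q\ge4$ and $Q>6/(\tau_3-\tau_1)$. After $\tau_2$ we have $\|U''\|_\infty\le1$, so

$$\|U(\tau_2+3/Q)\|_\infty\ge3-\tfrac13-\tfrac9{32}>2 .$$

A contact therefore occurs, and $\tau_*\le\tau_2+3/Q$.

Let $i$ be an agent in contact at that time. Assume $u_i>0$, since the other sign is handled in the same way. Then $U_i$ has increased by at least $\frac12$ within time $3/Q$. Using $|U_i''|\le1$ again, we obtain

$$-v_i(\tau_*T)\ge Q/6-2.\tag{11}$$

*Step 3: The other velocity component stays moderate.* On $[\tau_1T,\tau_*T]$, set $\zeta_j=\partial_s\ell_T(z_j)$ and $\eta=\Pi(s+T\zeta/\gamma)$. Then $\Pi a=\gamma\eta/T$ and $\eta=O(\sqrt T)$. Since $\dot{\mathbf z}=O(1)$, we have $T\dot\zeta=O(1/T)$. Together with $b=O(1/T)$, this gives

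$$\dot p=\frac\gamma T\mathcal L\eta,\qquad\dot\eta=-p-\frac\gamma T(I+\mathcal L)\eta+O(1/T).\tag{12}$$

So $N=\frac12\|p\|_\dagger^2+\frac\gamma{2T}\|\eta\|^2$ satisfies $\dot N\le O(T^{-3/2})$. At time $\tau_1T$ we have $\zeta=0$, and thus $N\le E\le C$. It follows that

$$\|p(\tau_*T)\|\le C.\tag{13}$$

*Step 4: The wall cannot stop the agent.* Because $\|\mathbf x\|\le M$, the velocity $\dot z_i$ stays within $C$ of $-y_i(\tau_*T)$ during the next unit of time. By (11) and (13), $s_i+u_i\ge Q/6-C$ at the end of that unit. No constant $C$ depends on $e$, and hence none depends on $Q$. A large $Q$ contradicts (7). ∎

**Theorem 6.** Under Assumption 1 and for the costs (5), there is a barrier $\phi$ for $\mathcal K$ such that every solution of (1) satisfies

$$\limsup_{t\to\infty}\ \max_i F(x_i(t))=\infty .$$

*Proof.* Let $\mathcal P$ be the set of smooth convex functions on $\mathbb R^2$ with Hessian at most $I$. Give it a complete metric that induces $C^\infty_{\rm loc}$ convergence.

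Let $\mathcal O_j\subset\mathcal P$ consist of the potentials for which every solution with $\|\mathbf z(0)\|\le j$ has $\sup_t\|\mathbf x(t)\|>j$. On bounded time intervals, solutions depend continuously on the potential and the initial point. The ball of initial points is compact, so $\mathcal O_j$ is open.

Start from $\psi_0$. Given an admissible $\psi_{j-1}$, apply Lemmas 2 and 5 with $\alpha=2^{1-j}$ and $M=j$. For large $T_j$, they give an admissible $\psi_j=\psi_{j-1}+D_j$ with $B_j/T_j=2^{-j}$ and

$$\Psi_j:=\psi_j+2^{-j}s\in\mathcal O_j .$$

The increment $\Psi_j-\Psi_{j-1}=2^{-j}\big(T_jG(s/T_j)-s\big)+\ell_{T_j}$ tends to zero in $C^\infty_{\rm loc}$ as $T_j\to\infty$. We can therefore choose the $T_j$ so that the $\Psi_j$ are centers of nested closed balls, with radii tending to zero and the $j$-th ball inside $\mathcal O_j$.

The limit $\psi=\psi_0+\sum_jD_j$ belongs to every $\mathcal O_j$, so all its primal trajectories are unbounded. By Lemma 3, $\phi=\psi^\star$ is a barrier. ∎

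The integral term is responsible for this divergence. To see it, use an interior comparison point, as in [3] and [4, Sec. 3.2]. In $V$, replace $x^\star$ by an interior point $x'$ and replace $\mathbf y^\star$ by $0$. For the costs (5) and any barrier for $\mathcal K$, this gives

$$\dot V\le F(x')-\tfrac12\mathbf x^\top\mathbf H\mathbf x .$$

Since $V\ge0$ and $F(x')$ can be arbitrarily small, the time average of $\|\mathbf x\|^2$ tends to zero. Thus averaged iterates converge even in Theorem 6.

If $\mathbf y$ is deleted from (1), the same inequality holds. In addition, $\mathbf x^\top\mathbf H\mathbf x$ is then nonincreasing, because $\nabla^2\psi\succeq0$. Hence $\mathbf x(t)\to0$. This remains true if the agents do not communicate at all.

### D. Divergence under Arbitrarily Slow Blow-Up

Theorem 6 does not control the growth of $\phi$. We now show that no unbounded growth allowance at the boundary restores the conclusion of Proposition 1. Take two adjacent agents with

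$$f_1=f_2=\tfrac12(a+1)^2+\tfrac12b^2,\qquad z_1(0)=(0,1),\quad z_2(0)=(0,-1).\tag{14}$$

The minimizer over $\mathcal K$ is again the origin.

**Theorem 7.** Let $\Gamma:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\Gamma(\rho)\to\infty$ as $\rho\to0$. There is a barrier for $\mathcal K$ with

$$0\le\phi(a,b)\le a+2a^2+\Gamma(a-|b|)\qquad(a>|b|)$$

for which the solution of (1) and (14) satisfies $\limsup_{t\to\infty}\|x_i(t)\|=\infty$ for both agents.

*Proof.* Our potentials are even in $u$. Hence $z_1=(s,u)$, $z_2=(s,-u)$ and $y_1=-y_2=(0,q)$, where

$$\dot s=-1-a,\qquad\dot u=-3b-q,\qquad\dot q=2b,\qquad(a,b)=\nabla\psi(s,u).$$

The set $\{u=q=0\}$ is invariant, so by uniqueness it is never reached.

*Step 1: Terminal velocity.* Let $\psi$ be admissible. For $|c|\le1$, (2) gives

$$\frac d{dt}\Big[\omega+\tfrac14(q-c)^2\Big]=-(1+a)\partial_s\omega-3b^2-cb\le-(1-|c|)\,\partial_s\omega.\tag{15}$$

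Taking $c=0$ shows that $\omega$ is bounded along the solution and $\int|b|\,dt\le\int a\,dt<\infty$. So $q$ has a limit $q_\infty$, while $s/t\to-1$ and $u/t\to-q_\infty$.

Eventually $\omega=\psi_0$ along the solution. Its boundedness bounds $s+|u|$ from above, which forces $|q_\infty|\le1$. Moreover, $\liminf a=0$ and $h(r)\le r_+h'(r)$ give $\liminf\omega=0$. Thus the bracket in (15), with $c=q_\infty$, decreases to zero.

Now add a block with fixed $B$ and a profile supported in $(-2,-1)$. Let $t_1\le T$ be the time at which the new solution reaches $s=-T$. Until then, (15) still holds with the old $\omega$, and $\int_0^{t_1}a\,dt$ is bounded uniformly in $T$. Use continuous dependence on a long fixed interval, and (15) with $c=q_\infty$ afterwards. This gives

$$q(t_1)\to q_\infty,\qquad u(t_1)/T\to-q_\infty\qquad(T\to\infty).\tag{16}$$

*Step 2: One block makes $q_\infty$ nonzero.* Suppose $q_\infty=0$. Fix a nonzero profile $e$ supported in $(-2,-1)$, and take $B=B_0$ from Lemma 2. For large $T$, (16) gives $|q(t_1)|<\frac14$ and $|u(t_1)|<T/4$.

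By convex combination, we may replace $e$ by $\xi e$ for any $\xi\in[0,1]$. This does not affect the state at $t_1$. If $q(t_1)\ne0$, take $\xi=0$. Otherwise $u(t_1)\ne0$. For small $\xi>0$, the coordinate $u$ then keeps its sign across the profile, so $q$ acquires a small nonzero value.

In either case no further contact occurs, and the new potential has $q_\infty\ne0$.

*Step 3: One more block forces $\|x_1\|>M$.* Assume $q_\infty=-2c_0<0$, the other sign being symmetric. Take a profile with integral $K$ and support in $(-1-\varepsilon,-1)$, where $\varepsilon<1$. Let $B=B_0$ and let $T$ be large. Suppose that $\|x_1(t)\|\le M$ for all $t$.

By (3), $s+|u|$ has an upper bound independent of the profile. It follows that

$$|q(t)|\le C_1\quad\text{at every contact time }t\ge1,\tag{17}$$

with $C_1\ge2$ independent of the profile. Indeed, on $[t-1,t+1]$ the derivative of $s\pm u$ is within $1+6M$ of $\mp q(t)$. A larger $|q(t)|$ would violate the upper bound at one of the endpoints.

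Crossing the profile takes time at most $\varepsilon T$. Out of contact, $|b|\le2e(s/T)/T$. By (16) and (17), $|q|\le C_1+4K$ during the crossing.

Choose $\varepsilon$ so that $\varepsilon(3M+C_1+4K)<c_0/2$. Then (16) gives $u\ge c_0T$ throughout the crossing. The walls contribute nonnegatively to $b$, so $b\ge c_0e(s/T)/T$. Since $|\dot s|\le1+M$, the variable $q$ increases by at least $2c_0K/(1+M)$.

Choose $K$, before $\varepsilon$, so large that $q>C_1+M+1$ at the exit. From then on, $q$ is constant until contact, and $s-u$ increases at rate at least $C_1$. A contact thus occurs with $q>C_1$, contradicting (17).

*Step 4: Iteration.* Start from $\psi_0$. In round $M=1,2,\dots$, add a block whose profile is positive on $[-\frac12,\frac12]$. Then add the block of Step 2 if needed, followed by that of Step 3.

Each $B_j$ is fixed before $T_j$, and $D_j\to0$ in $C^\infty_{\rm loc}$ as $T_j\to\infty$. The condition $\sup_t\|x_1(t)\|>M$ is open in $\mathcal P$. As in Theorem 6, large $T_j$ make the series converge and preserve all these conditions. We can also require

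$$\frac{B_{j+1}}{T_{j+1}}\le\frac{B_j}{2T_j},\qquad\Gamma(2B_j/T_j)\ge g\sum_{l\le j}B_l .$$

Lemma 3 gives a barrier. For $\rho=a-|b|>0$, take the least $J$ allowed in (4). If $J=0$, the claimed bound is immediate. Otherwise $\rho<2B_J/T_J$, so $g\sum_{j\le J}B_j\le\Gamma(\rho)$. Finally, $\|x_2\|=\|x_1\|$ by symmetry. ∎

## IV. Discretization

The Euler scheme of [5] with step-size $\Delta$ is

$$\mathbf z^+=\mathbf z-\Delta\big(\nabla f(\mathbf x)+\mathbf L\mathbf x+\mathbf y\big),\qquad\mathbf y^+=\mathbf y+\Delta\mathbf L\mathbf x,\qquad x_i^+=\nabla\psi(z_i^+),\tag{18}$$

started with $\mathbf y=0$. The first part of the next theorem confirms that the step-sizes we consider are otherwise stable.

**Theorem 8.** Let Assumption 1 hold, take the costs (5), and put $\Delta_0=1/(\lambda_n+2)$.

1. If $\phi$ satisfies Assumption 3 with $\mu=1$ and $\phi(0)<\infty$, then the primal iterates of (18) tend to $0$ for all $\Delta\in(0,\Delta_0]$.
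2. The barrier in Theorem 6 can be chosen so that the primal iterates are unbounded for every $\Delta\in(0,\Delta_0]$ and every initial point.

*Proof.* We show that Lemma 5 holds for (18), uniformly in $\Delta\le\Delta_0$. Iteration $k$ corresponds to time $k\Delta$. Suppose again that $\|\mathbf x\|\le M$ throughout, and keep the notation of that proof. Then (7) holds, and one iteration changes $\bar s$ by at most $C\Delta$.

Put $\mathbf H_\Delta=\mathbf H-\Delta\mathbf L$ and $\check{\mathbf y}=\tilde{\mathbf y}+\Delta\mathbf L\mathbf x$. The updates become

$$\mathbf z^+-\mathbf z=-\Delta(\mathbf H_\Delta\tilde{\mathbf x}+\check{\mathbf y}+\hat{\mathbf x}),\qquad\check{\mathbf y}^+-\check{\mathbf y}=\Delta\mathbf L\tilde{\mathbf x}^++\mathbf r,$$

with $\|\mathbf r\|\le C\Delta/T$. A convex potential with 1-Lipschitz gradient satisfies

$$\psi(z^+)-\psi(z)\le\langle x^+,z^+-z\rangle-\tfrac12\|x^+-x\|^2 .$$

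Apply this to $\psi_T$ and sum over the agents. Subtracting the increment of $n(\alpha\bar s+\gamma\bar s^2/(2T))$ gives

$$P^+-P\le\langle\tilde{\mathbf x}^+,\mathbf z^+-\mathbf z\rangle-\tfrac12\|\tilde{\mathbf x}^+-\tilde{\mathbf x}\|^2+C\Delta/T .$$

Expanding the square gives

$$\tfrac12\|\check{\mathbf y}^+\|_\dagger^2-\tfrac12\|\check{\mathbf y}\|_\dagger^2\le\Delta\langle\check{\mathbf y},\tilde{\mathbf x}^+\rangle+\tfrac{\Delta^2}2\langle\tilde{\mathbf x}^+,\mathbf L\tilde{\mathbf x}^+\rangle+\tfrac{C\Delta}T(1+\|\check{\mathbf y}\|).$$

The step-size bound implies $\frac12I+\Delta\mathbf L\preceq\mathbf H_\Delta\preceq\Delta^{-1}I$. By polarization,

$$-\Delta\langle\tilde{\mathbf x}^+,\mathbf H_\Delta\tilde{\mathbf x}\rangle\le\tfrac12\|\tilde{\mathbf x}^+-\tilde{\mathbf x}\|^2-\tfrac\Delta2\langle\tilde{\mathbf x}^+,\mathbf H_\Delta\tilde{\mathbf x}^+\rangle .$$

Therefore $\check E=P+\frac12\|\check{\mathbf y}\|_\dagger^2$ satisfies

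$$\check E^+-\check E\le-\tfrac\Delta4\|\tilde{\mathbf x}^+\|^2-\Delta\hat a\sum_i\partial_s\ell_T(z_i^+)+\tfrac{C\Delta}T(1+\check E).\tag{19}$$

The four steps of Lemma 5 now carry over as follows.

- Since $\|\check{\mathbf y}-\tilde{\mathbf y}\|\le C$, summing (19) gives all the estimates of Step 1.
- In Step 2, up to the first iterate in contact, $(u/T,v)$ follows an Euler scheme with step $\Delta/T$ for the same linear system. The right-hand side is perturbed by $O(T^{-1/2})$, so the total error remains $O(T^{-1/2})$ and (11) holds.
- In Step 3, (12) holds for difference quotients. The extra quadratic terms in $N^+-N$ are at most $C\Delta^2(N+1)/T$. The discrete Grönwall inequality gives (13), with $C$ still independent of $e$.
- Step 4 is applied over $\lceil1/\Delta\rceil$ iterations.

Taking the larger values of $C_0$ and $Q$, one profile serves both (1) and (18). In the proof of Theorem 6, add to the definition of $\mathcal O_j$ the same requirement for (18) with every $\Delta\in[\Delta_0/j,\Delta_0]$. This interval is compact, so $\mathcal O_j$ remains open. The second claim follows.

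For the first claim, repeat the derivation of (19) with $\hat a=0$ and $P=\sum_i[\psi(z_i)+\phi(0)]\ge0$. No error terms arise, so $\check E^+-\check E\le-\frac\Delta4\|\mathbf x^+\|^2$. The primal iterates are therefore square-summable. ∎

## V. Conclusion

We examined distributed mirror descent with integral feedback at boundary minimizers. For strongly convex objectives and generating functions, finiteness of $\phi$ at the minimizer guarantees convergence of the continuous-time dynamics. Without it, a suitable planar barrier makes every trajectory unbounded on a quadratic problem, both in continuous time and for all small constant step-sizes. Arbitrarily slow blow-up already permits an unbounded continuous-time trajectory.

Our constructions couple two coordinates and vary the curvature of $\phi$ over infinitely many scales. They leave open whether divergence can occur in dimension one, or for separable or self-concordant barriers.
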